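\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\ep}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator*{\av}{av}
\allowdisplaybreaks

\title{A note on Edgeworth expansions for the permutation distribution of generalized correlation coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We obtain Edgeworth expansions for the permutation distribution of $\sum a_{ij}b_{ij}$ with symmetric arrays. The error $N^{-1/2}$ of the normal approximation drops to $N^{-1+o(1)}$ if one array has well separated row sums, and to $N^{-3/2+o(1)}$ if both do. No eigenvalue condition is needed, and all three exponents are optimal. For two graphs we also obtain local expansions of every order.
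\end{abstract}

\section{Introduction}

Many permutation tests compare two symmetric $N\times N$ arrays through the generalized correlation coefficient $\sum a_{ij}b_{ij}$. Here are three examples, based on observations $(X_i,Y_i)$, $i=1,\dots,N$.
\begin{enumerate}
\item The test of \citet{mantel}: $a_{ij}$ is a dissimilarity between $X_i$ and $X_j$, and $b_{ij}$ is one between $Y_i$ and $Y_j$.
\item Two-sample tests: $Y_i\in\{0,1\}$ is a group label, $a_{ij}=h(X_i,X_j)$ for a kernel $h$, and $b_{ij}=|Y_i-Y_j|$.
\item Graph overlap, as in \citet{fr}: the arrays are adjacency matrices, and the statistic is twice the number of common edges.
\end{enumerate}
In each case the $p$-value is computed from the law of
\[
\Gamma=\sum_{i,j=1}^N a_{ij}b_{\pi(i)\pi(j)},
\]
with $\pi$ a uniform random permutation of $[N]=\{1,\dots,N\}$. We ask how accurately this law can be approximated.

Central limit theorems for $\Gamma$ go back to \citet{daniels}; see also \citet{be} and \citet{pham}. \citet{zc} gave the following symmetric version of Daniels' theorem.

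\begin{theorem}[\citealp{zc}]\label{zc}
Suppose that both arrays are symmetric, that $\sum a_{ij}=\sum b_{ij}=0$, and that
\[
\sum_{i,j,k}a_{ij}a_{ik}\asymp N^3\max a_{ij}^2,\qquad \sum_{i,j,k}b_{ij}b_{ik}\asymp N^3\max b_{ij}^2 .
\]
Then $\Gamma/\{4N^{-3}(\sum a_{ij}a_{ik})(\sum b_{ij}b_{ik})\}^{1/2}$ converges in law to $N(0,1)$.
\end{theorem}

For arrays of this kind, the Berry--Esseen bounds of \citet{zhao} and \citet{bc} are of order $N^{-1/2}$. Under boundedness conditions, \citet{lsx} obtained the relative error $O((1+x^3)N^{-1/2})$ for the tail at $0\le x\le N^{1/6}$.

Smaller errors are known in special cases. Edgeworth expansions for single-indexed sums were proved by \citet{does} and \citet{schneller}, building on a characteristic function bound of \citet{vz} for well separated scores. \citet{bg00} obtained a one-term expansion with error $O(N^{-1})$ for finite-population $U$-statistics, which correspond to two-sample tests, under a Cram\'er condition. We know of no expansion for a general pair of arrays.

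The theory for independent observations points to an obstacle at the order $N^{-1}$. The two-term expansion of \citet{bgz86} for $U$-statistics assumes that the kernel has enough nonzero eigenvalues. \citet{bgz97} showed that a Cram\'er condition on the linear part of a symmetric statistic gives the error $O(N^{-1})$, but not $o(N^{-1})$ in general. \citet{bg22} reach $o(N^{-1})$ under a further condition on the quadratic part.

In this note we show that the product form of $\Gamma$ removes the obstacle. Separation of the row sums of both arrays gives a two-term expansion with error $N^{-3/2+o(1)}$, whatever the quadratic part may be. The reason is that the exponential of the product of the row sums behaves like a Fourier matrix. The quadratic part can cancel its oscillation only if the rows of the arrays are widely scattered, and in that case the cancellation is improbable.

We use two earlier results as tools. The first is Theorem 2.3 of \citet{bs}, for the complete graph with all multiplicities equal to one.

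\begin{theorem}[\citealp{bs}]\label{bs}
If the complex numbers $z^{ij}_{kl}=z^{ij}_{lk}$ satisfy $|z^{ij}_{kl}-1|\le 0.1/(N-1)$ for all $i<j$ and $k,l$ in $[N]$, then $\ep\prod_{i<j}z^{ij}_{\pi(i)\pi(j)}\ne0$.
\end{theorem}

\begin{theorem}[{\citealp[Chapter 4]{bdr}}]\label{bdr}
Let $S=\sum_jg_{j\pi(j)}$, where the $g_{jk}$ are real and $|g_{jk}|\le\beta$, and let $v=N^{-1}\sum g_{jk}^2$. There is an absolute constant $c>0$ such that
\[
\pr(|S-\ep S|\ge t)\le4\exp\{-ct^2/(v+\beta t)\},\qquad t>0.
\]
\end{theorem}

\section{Main theorem}

We scale the arrays so that their entries lie in $[-1,1]$. Put
\[
a_{i+}=\sum_ja_{ij},\qquad V_a=\sum_i\Big(a_{i+}-\frac1N\sum_ja_{j+}\Big)^2 .
\]
Let $n_a$ be the largest size of a set $I\subset[N]$ such that $|a_{i+}-a_{j+}|\ge1$ for all distinct $i,j\in I$. For a graph, $n_a$ is the number of distinct degrees. A lower bound on $n_a$ is a condition of the type introduced by \citet{vz}. Define $b_{k+}$, $V_b$ and $n_b$ in the same way.

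Let $\mu$ and $\sigma^2$ be the mean and variance of $\Gamma$, let $W=(\Gamma-\mu)/\sigma$, and let $\lambda_r$ be the $r$th cumulant of $W$. The $d$-term Edgeworth expansion $G_d$ is defined by $G_d(-\infty)=0$ and
\begin{equation}\label{Gd}
\widehat G_d(t):=\int e^{\ii tx}G_d'(x)\,dx=e^{-t^2/2}\sum_{j=0}^d[z^j]\exp\Big(\sum_{r\ge3}\frac{\lambda_r(\ii t)^r}{r!}z^{r-2}\Big),
\end{equation}
where $[z^j]$ extracts a Taylor coefficient. Thus $G_0$ is the standard normal distribution function $\Phi$, and
\begin{align*}
G_1(x)&=\Phi(x)-\tfrac{\lambda_3}{6}(x^2-1)\Phi'(x),\\
G_2(x)&=G_1(x)-\big\{\tfrac{\lambda_4}{24}(x^3-3x)+\tfrac{\lambda_3^2}{72}(x^5-10x^3+15x)\big\}\Phi'(x).
\end{align*}
Write $\Delta_d=\sup_x|\pr(W\le x)-G_d(x)|$.

\begin{theorem}\label{main}
Fix $\delta>0$ and a sequence $L=L_N$ with $\log N\le L=N^{o(1)}$. The following hold as $N\to\infty$, uniformly over arrays satisfying
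\begin{equation}\label{cond}
a_{ij}=a_{ji},\quad b_{ij}=b_{ji},\quad |a_{ij}|,|b_{ij}|\le1,\quad V_a,V_b\ge\delta N^3 .
\end{equation}
\begin{enumerate}
\item[(a)] $\sigma^2=4V_aV_b/N^3+O(N^2)$ and $\Delta_0=O(N^{-1/2})$.
\item[(b)] If $\max(n_a,n_b)\ge N/L$, then $\Delta_1=O(L^4N^{-1})$.
\item[(c)] If $\min(n_a,n_b)\ge N/L$, then $\Delta_2=O(L^{26}N^{-3/2})$.
\item[(d)] If $\min(n_a,n_b)\ge N/L$ and both arrays are adjacency matrices of simple graphs, then $\Delta_2=O(N^{-3/2})$. Moreover, for every fixed $d\ge0$,
\[
\sup_{n\in\mathbb Z}\Big|\frac\sigma2\,\pr(\Gamma=2n)-G_d'\Big(\frac{2n-\mu}{\sigma}\Big)\Big|=O(N^{-(d+1)/2}).
\]
\end{enumerate}
\end{theorem}

When both arrays sum to zero, we have $V_a=\sum a_{ij}a_{ik}$, $V_b=\sum b_{ij}b_{ik}$ and $\mu=O(N)$. Part (a) therefore recovers Theorem \ref{zc}, with the known rate. The new statements are (b), (c) and (d). The powers of $L$ are not optimized, and we do not know whether they can be removed for general arrays.

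\medskip\noindent\emph{Kernel arrays satisfy the conditions.}
Let $a_{ij}=h(X_i,X_j)$, where the $X_i$ are i.i.d.\ and $h$ is a fixed symmetric kernel with $|h|\le1$. Put $h_1(x)=\ep h(x,X_1)$, and suppose that the law of $h_1(X_1)$ has a nonzero absolutely continuous component. Then $V_a/N^3\to\mathrm{Var}\,h_1(X_1)>0$ in probability. We claim that $n_a\ge N/\log^2N$ with probability tending to one.

Given $X_1$ and $X_2$, the difference $a_{1+}-a_{2+}$ is within $2$ of a sum of $N-2$ bounded i.i.d.\ terms with mean $\theta=h_1(X_1)-h_1(X_2)$ and some variance $v^2$. Split this sum into two halves, and suppose that $(N-2)|\theta|\ge6$. For the sum to lie in $[-3,3]$, one half must deviate from its mean by at least $(N-2)|\theta|/4$. This has probability $O(v/(\sqrt N|\theta|))$. The other half must then fall in a given interval of length $6$, which for $v>0$ has probability $O(1/(v\sqrt N))$ by the Berry--Esseen theorem. Hence
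\[
\pr(|a_{1+}-a_{2+}|\le1\mid X_1,X_2)=O\big(1/(1+N|\theta|)\big).
\]
Take a set of positive probability on which the law of $h_1(X_1)$ has a bounded density, and keep the $N'$ indices $i$ with $h_1(X_i)$ in this set. Among them, the number $T$ of ordered pairs with $|a_{i+}-a_{j+}|\le1$ has mean $O(N\log N)$. By Cauchy--Schwarz, the row sums meet at least $N'^2/T$ of the intervals $[n,n+1)$. So $n_a\ge N'^2/(2T)$, which proves the claim.

Thus (c) applies to Mantel's test with two such kernels. Part (b) applies to the two-sample example if the proportion of the first group has a limit other than $0$, $1/2$ or $1$.

\medskip\noindent\emph{The exponents are optimal.}
A distribution function with a jump of size $p$ is at distance at least $p/2$ from every continuous function. It is therefore enough to exhibit atoms. All three examples satisfy \eqref{cond} for some $\delta>0$.

For (a), take $a_{ij}=b_{ij}=1\{i,j\le N/2\}$. Then $\Gamma$ is the square of a hypergeometric variable and has an atom of order $N^{-1/2}$.

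For (b), we adapt the idea of the counterexamples in \citet{bgz97} and \citet{bg22}. Keep the same $b$, so that $\Gamma=\sum_{i,j\in J}a_{ij}$ for a uniform random set $J$ of size $N/2$. Let $N=n^2$ with $n$ even, and let $(u_i,v_i)$ run through the grid $\{-\frac{n-1}2,\dots,\frac{n-1}2\}^2$ of unit mesh. Put $U=\sum_{i\in J}u_i$ and $V=\sum_{i\in J}v_i$. Then $2U$ is an integer, and $U/N$ tends in law to $N(0,1/48)$ by the finite-population central limit theorem. So there is $u_*\in[N,2N]$ with $\pr(U=u_*)\ge c/N$. Set
\[
a_{ij}=\frac{n(u_i+u_j)+v_i+v_j}{2N}-\frac{u_iv_j+v_iu_j}{4u_*}.
\]
Then $a_{i+}=(nu_i+v_i)/2$, so $n_a=N/2$. Also $2\Gamma=nU+V(1-U/u_*)$, which is constant on $\{U=u_*\}$. One array with separated row sums thus does not suffice for an error $o(N^{-1})$, however many terms are used.

For (c), take $a_{ij}=b_{ij}=1\{i\ne j,\ i+j>N\}$. Here $n_a=n_b=N-1$ and $\Gamma$ is an integer. By Chebyshev's inequality it has an atom of size at least $c/\sigma\asymp N^{-3/2}$.

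\begin{proof}[Proof of Theorem \ref{main}]
Throughout, $N$ is large. The constants $c,C>0$ may depend on $\delta$ and on the fixed parameters $d,R,\eta$. A quantity is \emph{negligible} if it is $O(N^{-D})$ for every fixed $D$, uniformly in the range considered; an example is $e^{-cL^2}$. We write $\av$ for a uniform average, $\varpi$ for the number $3.14\ldots$, and
\[
\psi(s)=\ep e^{\ii s\Gamma}.
\]
Step 1 treats $|s|\le c_0/N$. Steps 2--4 provide tools, and Steps 5--7 bound $\psi$ at larger frequencies. The main point is Step 6.

\medskip\noindent\emph{Step 1. Variance, cumulants and small frequencies.}
Subtracting a constant from an array shifts $\Gamma$ by a constant and leaves $V_a,V_b$ unchanged. To compute $\sigma^2$, we may thus suppose that both arrays sum to zero and have entries bounded by $2$. Then $\mu=\sum a_{ii}\sum b_{kk}/(N-1)=O(N)$.

As in \citet{daniels}, sort the terms of $\ep\Gamma^2$ by their pattern of equal subscripts. A pattern with $f$ distinct subscripts contributes $(N-f)!/N!$ times the product of the sums of $a_{ij}a_{kl}$ and of $b_{ij}b_{kl}$ over that pattern. For $f=4$ both sums are $O(N^3)$, because the unrestricted sums vanish. For $f=3$, four patterns have sums $V_a+O(N^2)$ and $V_b+O(N^2)$, and the other two have sums $O(N^2)$. The patterns with $f\le2$ contribute $O(N^2)$. Hence $\sigma^2=4V_aV_b/N^3+O(N^2)\asymp N^3$.

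We now return to the original arrays. Suppose that a real statistic $Z$ differs by a constant from $\sum_{i<j}f^{ij}_{\pi(i)\pi(j)}$, where $f^{ij}_{kl}=f^{ij}_{lk}$ and $|f^{ij}_{kl}|\le1/(20\rho N)$. By Theorem \ref{bs}, $\ep e^{zZ}$ has no zero in $|z|\le\rho$. Its logarithm is analytic there, vanishes at $0$, and has real part at most $\log\ep e^{\rho|Z|}$. The Borel--Carath\'eodory bound for Taylor coefficients shows that the cumulants of $Z$ satisfy
\begin{equation}\label{cum}
|\kappa_r(Z)|\le2\,r!\,\rho^{-r}\log\ep e^{\rho|Z|}.
\end{equation}
This applies to $Z=\Gamma$ with $\rho=1/(60N)$ and
\[
f^{ij}_{kl}=2a_{ij}b_{kl}+(a_{ii}+a_{jj})(b_{kk}+b_{ll})/(N-2).
\]
Since $|\Gamma|\le N^2$, we get $|\lambda_r|\le r!\,C^rN^{1-r/2}$.

Consequently, the sum over $r$ in \eqref{Gd} has modulus at most $t^2/4$ whenever $|tz|\le c\sqrt N$. Apply Cauchy's estimate on the circle $|z|=c\sqrt N/|t|$ and sum the Taylor series at $z=1$. For some $c_0>0$, this gives
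\begin{equation}\label{low}
|\ep e^{\ii tW}-\widehat G_d(t)|\le C(|t|/\sqrt N)^{d+1}e^{-t^2/4},\qquad |t|\le c_0\sigma/N.
\end{equation}

\medskip\noindent\emph{Step 2. Single-indexed sums.}
Let $S$, $v$ and $\beta$ be as in Theorem \ref{bdr}, and suppose that $g$ has zero row and column sums. Then $\ep S=0$ and $\mathrm{Var}\,S=Nv/(N-1)$. Also, $S$ has the form required for \eqref{cum}, with $f^{ij}_{kl}=(g_{ik}+g_{il}+g_{jk}+g_{jl})/(N-2)$ and $\rho=c/\beta$. For small $c$, integrating the tail bound gives $\log\ep e^{\rho|S|}\le C(1+v/\beta^2)$. If $\beta$ is below a small absolute constant, it follows that $\sum_{r\ge3}|\kappa_r(S)|/r!\le C(\beta^3+\beta v)$, and so
\begin{equation}\label{lin}
|\ep e^{\ii S}|\le2e^{-v/4}.
\end{equation}

Let $A=(a_{ij})$, $B=(b_{ij})$, $\Pi=(1\{\pi(i)=k\})_{i,k}$ and $M=A\Pi B$. For any real $N\times N$ matrix $Q$ and $q=(i,j,k,l)\in[N]^4$, define
\[
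\nabla_qQ=Q_{ik}-Q_{il}-Q_{jk}+Q_{jl},\qquad \cE(Q)=\av_{q\in[N]^4}\sin^2(\nabla_qQ).
\]
Give $\mathbb R^N$ the norm $\|x\|^2=N^{-1}\sum_tx(t)^2$. The centered rows $x_i(t)=a_{it}-a_{i+}/N$ and $y_k(t)=b_{kt}-b_{k+}/N$ have norm at most $1$, and
\begin{equation}\label{dec}
\nabla_qM=\frac{(a_{i+}-a_{j+})(b_{k+}-b_{l+})}N+S_q,\qquad S_q=\sum_t(x_i-x_j)(t)\,(y_k-y_l)(\pi(t)).
\end{equation}
By Theorem \ref{bdr} and a union bound, the complement of the event
\[
\Omega=\big\{|S_q|\le L\sqrt N\,\|x_i-x_j\|\,\|y_k-y_l\|+L^2\ \text{ for all }q\big\}
\]
has negligible probability.

\medskip\noindent\emph{Step 3. Reduction to the size of $\cE(sM)$.}
We condition on all but a few variables and expand their interaction, a device familiar from $U$-statistics \citep{bgz86}. Let $m\le\sqrt N/4$, and let $q_t=(i_t,j_t,k_t,l_t)$, $t\le m$, be uniform on $[N]^4$, independent of each other and of $\pi$. Let $\mathcal D$ be the event that the $2m$ indices $i_t,j_t$ are distinct and the $2m$ indices $k_t,l_t$ are distinct. Then $\pr(\mathcal D)\ge1-4m^2/N\ge1/2$.

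On $\mathcal D$, modify $\pi$ by imposing $i_1\mapsto k_1$, $j_1\mapsto l_1$, \dots, $j_m\mapsto l_m$ in turn, each time with at most one transposition. Given the $q_t$, the resulting permutation $\tau$ is uniform subject to these constraints. For $\xi\in\{0,1\}^m$, obtain $\tau^\xi$ from $\tau$ by exchanging the values at $i_t$ and $j_t$ whenever $\xi_t=1$. Given $\mathcal D$, each $\tau^\xi$ is a uniform permutation.

The $t$th exchange subtracts $(e_{i_t}-e_{j_t})(e_{k_t}-e_{l_t})^{\top}$ from the permutation matrix, where the $e_i$ are the coordinate vectors. Since $\Gamma=\mathrm{tr}(A\Pi B\Pi^\top)$, we obtain
\begin{equation}\label{cube}
\Gamma(\tau^\xi)=\Gamma(\tau)-2\sum_t\xi_t\nabla_{q_t}M(\tau)+\sum_{t,u}H(q_t,q_u)\xi_t\xi_u,
\end{equation}
where
\[
H(q,q')=(a_{ii'}-a_{ij'}-a_{ji'}+a_{jj'})(b_{kk'}-b_{kl'}-b_{lk'}+b_{ll'}).
\]
The permutations $\tau$ and $\pi$ differ in at most $4m$ places, so $|\nabla_qM(\tau)-\nabla_qM(\pi)|\le32m$. As $\xi_t=\xi_t^2$, we may replace $M(\tau)$ by $M=M(\pi)$ in \eqref{cube}, provided that $H(q_t,q_u)$ is replaced by coefficients $h_{tu}$ with $|h_{tu}|\le16+64m1\{t=u\}$. These deterministic bounds sum to $80m^2$.

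Take $\xi$ uniform, and expand $\exp(\ii s\sum h_{tu}\xi_t\xi_u)$ in its power series. A monomial in the $r$th term involves at most $2r$ of the $\xi_t$. Averaging over any other $\xi_t$ produces a factor of modulus $|\cos(s\nabla_{q_t}M)|$. Take absolute values, drop the indicator of $\mathcal D$, and average over the independent $q_t$. Since $|\cos|\le1-\frac12\sin^2$, for $s>0$ we get
\[
|\psi(s)|\le2\,\ep\sum_{r\ge0}\frac{(80sm^2)^r}{r!}\Big(1-\frac{\cE(sM)}2\Big)^{m-2r}\le2e^{320sm^2}\,\ep e^{-m\cE(sM)/2}.
\]
The choice $m=\lfloor L^{13}\rfloor$ gives
\begin{equation}\label{red}
|\psi(s)|\le C\,\pr(\mathcal R_s)+Ce^{-L^2/4}\quad(0<s\le L^{-26}),\qquad \mathcal R_s:=\{\cE(sM)<L^{-11}\}.
\end{equation}

\medskip\noindent\emph{Step 4. The probability that $\cE$ is small.}
Fix an integer $R\ge1$. Let $Q$ be any random real matrix, and let $I,K\subset[N]$ have at least $N/L$ elements each. Let $\mathcal G$ contain at least a fraction $2^{-R}$ of the tuples $(i_0,\dots,i_R)\in I^{R+1}$, and let $K_1,\dots,K_R\subset K$ each contain at least half of $K$. If $p$ is a positive integer and $p^2L^4\varepsilon=o(1)$, we claim that
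\begin{equation}\label{test}
\pr(\cE(Q)<\varepsilon)\le2\max_{\mathcal G}\ \av_{k_r,l_r\in K_r,\ r\le R}\Big|\ep\exp\Big(2\ii p\sum_{r=1}^R\nabla_{(i_r,i_0,k_r,l_r)}Q\Big)\Big|.
\end{equation}
The passage to a multiple $p$ is in the spirit of \citet{halasz}. To prove the claim, put
\[
\theta_r(i,j)=\av_{k,l\in K_r}e^{2\ii p\nabla_{(i,j,k,l)}Q}=\Big|\av_{k\in K_r}e^{2\ii p(Q_{ik}-Q_{jk})}\Big|^2\in[0,1].
\]
From $1-\cos(2px)\le2p^2\sin^2x$ we get $\av_{\mathcal G}(1-\theta_r(i_r,i_0))\le2^{R+3}p^2L^4\cE(Q)$. Since $\prod\theta_r\ge1-\sum(1-\theta_r)$, the nonnegative variable $\av_{\mathcal G}\prod_r\theta_r(i_r,i_0)$ is at least $1/2$ when $\cE(Q)<\varepsilon$. Markov's inequality gives \eqref{test}.

\medskip\noindent\emph{Step 5. One array with separated row sums.}
We show that, under the hypothesis of (b),
\begin{equation}\label{one}
\psi(s)\text{ is negligible for }c_0/N\le s\le N^{-1/2}L^{-4}.
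\end{equation}
Replacing $\pi$ by $\pi^{-1}$ interchanges the arrays, so assume $n_a\ge N/L$. Let $I$ be a set attaining $n_a$. On $\Omega$ we have $s|S_q|\le5L^{-3}$ for all $q$.

The average of $(b_{k+}-b_{l+})^2$ is at least $2\delta N^2$, and its maximum is at most $4N^2$. So at least a fraction $\delta/4$ of the pairs $(k,l)$ satisfy
\[
\theta:=s|b_{k+}-b_{l+}|/N\in[\sqrt\delta s,2s].
\]
Fix such a pair and any $j$. The numbers $\theta(a_{i+}-a_{j+})$, $i\in I$, are $\theta$-separated and lie in an interval of length $2N\theta$. Since $c/N\le\theta\le L^{-2}$, at most
\[
(N\theta+2)(2L^{-2}/\theta+1)\le CNL^{-2}\le|I|/2
\]
of them are within $L^{-2}$ of $\varpi\mathbb Z$. For the remaining $i$, \eqref{dec} gives $|\sin(s\nabla_qM)|\ge cL^{-2}$ on $\Omega$. Hence $\cE(sM)\ge cL^{-5}$ on $\Omega$, and \eqref{one} follows from \eqref{red}.

\medskip\noindent\emph{Step 6. Two arrays with separated row sums.}
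Assume the hypothesis of (c), and let $I$ and $K$ attain $n_a$ and $n_b$. We show that for every fixed $R\ge1$,
\begin{equation}\label{two}
|\psi(s)|\le C\,\frac{L^{3R}(1+L^2s\sqrt N)^{R(R-1)/2}}{(sN)^R},\qquad N^{-1/2}L^{-4}\le s\le L^{-26}.
\end{equation}
Put
\[
\gamma=\frac1{L^2s\sqrt N},\qquad \nu_r=\frac{L^3(1+1/\gamma)^{r-1}}{sN}.
\]
By \eqref{red}, it suffices to prove $\pr(\mathcal R_s)\le C\nu_1\cdots\nu_R$. This product exceeds $N^{-R}$, so negligible terms can be ignored.

\smallskip\noindent\emph{(i) Clustered rows exclude $\mathcal R_s$.}
Suppose that $I'\subset I$ and $K'\subset K$ contain at least half of $I$ and of $K$, and are partitioned into $n_1$ and $n_2$ cells such that
\begin{equation}\label{cells}
n_1n_2\le CsN/L^3,\qquad \|x_i-x_j\|\,\|y_k-y_l\|\le40\gamma
\end{equation}
whenever $i,j$ share a cell and $k,l$ share a cell. We claim that $\mathcal R_s\cap\Omega$ is empty.

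On $\mathcal R_s$ there are $j\in I$ and $l\in K$ with $\av_{i\in I,k\in K}\sin^2(s\nabla_{(i,j,k,l)}M)\le L^{-7}$. For these,
\begin{equation}\label{near}
\Big|\av_{i\in I',\,k\in K'}e^{2\ii s\nabla_{(i,j,k,l)}M}\Big|\ge1-8L^{-7}.
\end{equation}
Consider a product $\mathcal I\times\mathcal K$ of two cells, and fix $(j',l')$ in it. The difference $\nabla_{(i,j,k,l)}M-\nabla_{(i,j',k,l')}M$ is a function of $i$ plus a function of $k$. On $\Omega$, \eqref{cells} gives $sS_{(i,j',k,l')}=O(1/L)$ for $(i,k)\in\mathcal I\times\mathcal K$. By \eqref{dec}, on this product we therefore have
\[
e^{2\ii s\nabla_{(i,j,k,l)}M}=\alpha_i\beta_k\,e^{2\ii s\,a_{i+}b_{k+}/N}+O(1/L),\qquad|\alpha_i|=|\beta_k|=1.
\]

We bound the sum of the main terms by a case of the double large sieve of \citet{bi}, which can be derived as follows. The frequencies of $F(t)=\sum_{i\in\mathcal I}\alpha_ie^{2\ii sa_{i+}t/N}$ are $2s/N$-separated and bounded by $2$. For $\Delta$-separated frequencies $\omega_i$, the mean value theorem of \citet{mv} gives $\int_{-T}^T|\sum c_ie^{\ii\omega_it}|^2dt\le C(T+1/\Delta)\sum|c_i|^2$. As the $b_{k+}$, $k\in K$, are $1$-separated,
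\[
\sum_{k\in\mathcal K}|F(b_{k+})|^2\le C\int_{-2N}^{2N}(|F|^2+|F'|^2)\le CN|\mathcal I|/s .
\]
Hence $|\sum_{k\in\mathcal K}\beta_kF(b_{k+})|\le C(N|\mathcal I||\mathcal K|/s)^{1/2}$. Summing over all products of cells and using Cauchy--Schwarz, we find that the left side of \eqref{near} is at most
\[
C\Big(\frac{Nn_1n_2}{s|I'||K'|}\Big)^{1/2}+O(1/L)=O(L^{-1/2}).
\]
This contradicts \eqref{near} and proves the claim.

\smallskip\noindent\emph{(ii) Otherwise the rows are scattered.}
For $1\le r\le R$, let $w_r$ be the infimum of those $w$ for which some affine subspace of dimension at most $r-1$ is within distance $w$ of $x_i$ for at least half of the $i\in I$. Then $w_1\ge\dots\ge w_R\ge0$.

Fix $r$, and put $\rho=\max(w_r,\gamma)$ and $\rho'=\gamma/\rho$. At least half of the $x_i$ lie within $2\rho$ of one such subspace. Their projections on it lie in a ball of radius $1$. These indices can thus be divided into at most $C(1+1/\gamma)^{r-1}$ cells, in each of which the $x_i$ have diameter at most $5\rho$.

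Call $k\in K$ \emph{heavy} if $\|y_l-y_k\|\le2\rho'$ for at least $\nu_r|K|$ indices $l\in K$. A maximal family of heavy points at mutual distances greater than $4\rho'$ has at most $1/\nu_r$ members. So the heavy indices can be divided into at most $1/\nu_r$ cells of diameter at most $8\rho'$. If at least half of $K$ is heavy, then \eqref{cells} holds and $\pr(\mathcal R_s)$ is negligible by (i).

We may therefore assume that, for each $r$, the set $K_r$ of indices that are not heavy contains at least half of $K$. Since $\|y_k\|\le1$, any two of the $y_k$ in a ball of radius $\gamma/w_r\in(0,\infty]$ are within $2\rho'$ of each other. Consequently,
\begin{equation}\label{ball}
\text{a ball of radius }\gamma/w_r\text{ contains }y_k\text{ for at most }2\nu_r|K_r|\text{ indices }k\in K_r .
\end{equation}

\smallskip\noindent\emph{(iii) Scattered rows make $\mathcal R_s$ improbable.}
Let $\mathcal G\subset I^{R+1}$ consist of the tuples such that, for each $r$, $x_{i_r}$ is at distance at least $w_r$ from the affine hull of $x_{i_0},\dots,x_{i_{r-1}}$. By the definition of $w_r$, these form at least a fraction $2^{-R}$ of all tuples. Apply \eqref{test} with $Q=sM$, $\varepsilon=L^{-11}$ and $p=\lceil L^3\rceil$.

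Fix a tuple in $\mathcal G$, and write $z_r=y_{k_r}-y_{l_r}$. By \eqref{dec}, the exponent in \eqref{test} is an imaginary constant plus $\ii S$, where $S$ is the single-indexed sum with matrix
\[
g=2ps\sum_{r=1}^R(x_{i_r}-x_{i_0})z_r^\top .
\]
This matrix has zero row and column sums, and its entries are $O(ps)=o(1)$. By Gram--Schmidt, $x_{i_r}-x_{i_0}=\sum_{t\le r}c_{rt}f_t$ with $f_1,\dots,f_R$ orthonormal and $|c_{rr}|\ge w_r$. Thus
\[
v=N^{-1}\sum g_{jk}^2=4p^2s^2N\sum_{t=1}^R\Big\|\sum_{r\ge t}c_{rt}z_r\Big\|^2 .
\]
If one of these $R$ norms exceeds $\gamma$, then $v\ge4L^2$, and $\ep e^{\ii S}$ is negligible by \eqref{lin}. To bound the chance that none does, fix all the $l_r$ and choose $k_R,k_{R-1},\dots,k_1$ in this order. The condition on the $t$th norm confines $y_{k_t}$ to a ball of radius $\gamma/w_t$ determined by the earlier choices. By \eqref{ball}, all $R$ conditions hold with probability at most $\prod_r(2\nu_r)$. This proves \eqref{two}.

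\medskip\noindent\emph{Step 7. Graphs.}
We show that, under the hypothesis of (d),
\begin{equation}\label{graph}
\psi(s)\text{ is negligible for }c_0/N\le s\le\varpi/2 .
\end{equation}
For $R\ge2$ and $\eta=R^{-2}$, \eqref{one} and \eqref{two} give $\psi(s)=O(N^{1-R/2})$ for $c_0/N\le s\le N^{-1/2+\eta}$. So it suffices to prove that, for each fixed $\eta\in(0,1/4]$, $\psi$ is negligible on $[N^{-1/2+\eta},\varpi/2]$. From now on, $R$ is a new fixed integer, unrelated to $\eta$.

Put $m=\lfloor\sqrt N/8\rfloor$, and use \eqref{cube} with $2m$ quadruples $q_1,\dots,q_m,q_1',\dots,q_m'$. As in the symmetrization argument of \citet{gotze}, apply Cauchy--Schwarz once to each of the two groups of bits. This removes all terms involving only one group. Let $\zeta_t,\zeta_u'$ be independent differences of two fair bits, so that $\ep e^{2\ii x\zeta_t}=\cos^2x$. Then
\[
\big|\ep_\xi e^{\ii s\Gamma(\tau^\xi)}\big|^4\le\ep_{\zeta,\zeta'}\exp\Big(2\ii s\sum_{t,u}H(q_t,q_u')\zeta_t\zeta_u'\Big)=\ep_{\zeta'}\prod_{t=1}^m\cos^2(\nabla_{q_t}Q),
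\]
where $Q_{ik}=s\sum_u\zeta_u'(a_{ii_u'}-a_{ij_u'})(b_{kk_u'}-b_{kl_u'})$. The right side is nonnegative. We may thus use Jensen's inequality and drop the indicator of $\mathcal D$, obtaining $|\psi(s)|^4\le2\,\ep(1-\cE(Q))^m$. It remains to show that $\pr(\cE(Q)<L^2/m)$ is negligible.

Let $p=\lceil N^{\eta/2}/(s\sqrt m)\rceil$ and $s'=ps$. Then $ms'^2\ge N^\eta$, $s'\le\varpi/2$ and $p^2L^6/m=o(1)$. Apply \eqref{test} with $\varepsilon=L^2/m$ and all $K_r=K$. The expectation on its right side equals $(1-Z)^m$, where
\[
Z=\av_{q'\in[N]^4}\sin^2\Big(s'\sum_{r=1}^R\alpha_r\beta_r\Big),\qquad
\begin{aligned}
\alpha_r&=a_{i_ri'}-a_{i_rj'}-a_{i_0i'}+a_{i_0j'},\\
\beta_r&=b_{k_rk'}-b_{k_rl'}-b_{l_rk'}+b_{l_rl'}.
\end{aligned}
\]

To choose $\mathcal G$, let $\chi_a(i,j)$ be the fraction of pairs $(i',j')$ with $|a_{ii'}-a_{ij'}-a_{ji'}+a_{jj'}|=1$. If rows $i$ and $j$ differ in $hN$ places, then
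\[
\chi_a(i,j)=2h(1-h),\qquad|a_{i+}-a_{j+}|\le hN,\qquad|a_{i+}+a_{j+}-N|\le(1-h)N.
\]
The degrees indexed by $I$ are distinct, so for every $j$ and every $x>0$,
\begin{equation}\label{few}
\#\{i\in I:\chi_a(i,j)\le x\}\le4xN+2 .
\end{equation}
The same holds for $\chi_b$ and $K$. Let $\mathcal G$ consist of the tuples such that
\begin{equation}\label{good}
\av_{i',j'}\sin^2\Big(s'\sum_r\alpha_r\beta_r\Big)\ge\frac{\sin^2s'}{4L^2}
\end{equation}
for every vector $\beta\in\{0,\pm1,\pm2\}^R$ having an entry $\pm1$.

Fix such a vector, with $\beta_r=\pm1$, and fix all indices but $i_r$. If two values $i,j$ of $i_r$ both violate \eqref{good}, then $\chi_a(i,j)\le L^{-2}$, because $\sin^2(x-y)\le2\sin^2x+2\sin^2y$. By \eqref{few}, only a fraction $O(1/L)$ of the values violate it. Taking a union over the at most $5^R$ vectors shows that $\mathcal G$ contains at least half of $I^{R+1}$.

For a tuple in $\mathcal G$, \eqref{good} gives $mZ\ge cL^{-2}N^\eta\max_r\chi_b(k_r,l_r)$. So $(1-Z)^m$ is negligible unless $\chi_b(k_r,l_r)\le N^{-\eta/2}$ for every $r$. By \eqref{few}, this happens for at most a fraction $(CLN^{-\eta/2})^R$ of the choices of the $k_r,l_r$. As $R$ is arbitrary, \eqref{graph} follows.

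\medskip\noindent\emph{Step 8. Fourier inversion.}
By Step 1, $G_d'$ is uniformly bounded, and the integral of $|\widehat G_d|$ over $|t|\ge c_0\sigma/N$ is negligible. Esseen's smoothing inequality and \eqref{low} give, for any $s_1\ge c_0/N$,
\[
\Delta_d\le CN^{-(d+1)/2}+C\int_{c_0/N}^{s_1}\frac{|\psi(s)|}s\,ds+\frac C{s_1N^{3/2}}.
\]
For (a), take $s_1=c_0/N$. For (b), take $s_1=N^{-1/2}L^{-4}$ and use \eqref{one}.

For (c), take $s_1=L^{-26}$. In the range of \eqref{two}, the choice $R=3$ gives
\[
|\psi(s)|\le CL^9\Big(\frac1{sN}+\frac{L^2}{\sqrt N}\Big)^3\le CL^{21}N^{-3/2}.
\]
Together with \eqref{one}, this bounds the integral by $CL^{22}N^{-3/2}$, and (c) follows.

For the first assertion of (d), take $s_1=1$ and use \eqref{graph}. Finally, $\Gamma$ is an even integer in (d), so for $x=(2n-\mu)/\sigma$,
\[
\frac\sigma2\,\pr(\Gamma=2n)-G_d'(x)=\frac1{2\varpi}\int_{\mathbb R}e^{-\ii tx}\Big(1\{|t|\le\varpi\sigma/2\}\,\ep e^{\ii tW}-\widehat G_d(t)\Big)dt .
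\]
By \eqref{low} and \eqref{graph}, this is $O(N^{-(d+1)/2})$, uniformly in $n$.
\end{proof}

\end{document}
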